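# Statistically Undetectable Sparse Sensor Attacks Against Initial-State Privacy in Reversible Supervisory Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether statistical intrusion detection can protect the initial state of a supervised stochastic discrete-event system from an attacker that erases or replaces sensor readings. The plant is partially observed and live. Without attack, the closed loop is assumed to be reversible and quantitatively opaque. An attacker is *sparse* if it edits, on average, $o(n)$ of the first $n$ events. We give an exact criterion for the existence of a sparse attacker that learns the secret almost surely and has zero relative entropy rate. Deciding it is EXPTIME-complete. If such an attack can start after any delay, then for every $\varepsilon>0$ there is one that changes the law of the supervisor's entire infinite observation by at most $\varepsilon$ in total variation. Its error probability after $n$ events is eventually at most $\exp(-n^\alpha)$, where $\alpha>0$ necessarily depends on the system. Without sparsity, existence is undecidable. Without reversibility, it is undecidable for sparse attacks whose observation law is absolutely continuous with respect to the nominal one.

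## I. Introduction

A networked supervisor acts on the events that reach it. An attacker who alters those events can therefore run experiments on the plant. Yao, Yin and Li [1] showed that such experiments can break the initial-state opacity of a discrete-event system (DES) that is secure against eavesdropping. They synthesized attackers that succeed along some run, and raised the question of attackers that always succeed.

Stealth in [1], as in earlier work on safety [2], [3], is logical: the supervisor must receive only strings that are possible without attack. A defender who knows how likely each string is can do much more. It is then unclear whether a logical attack is a real threat or an artifact of a weak detector. Conversely, a logical analysis misses attackers that accumulate evidence without ever becoming certain.

In this paper, we ask when the secret can be learned almost surely in the presence of an arbitrary detector. We assume that the system is live, and that the unattacked closed loop is quantitatively opaque and reversible (A1–A3 below). The results are as follows.

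1. A sparse attacker can learn the secret with zero relative entropy rate if and only if the initial state of a finite attack structure lies in a computable *core*. The received sequence can then be made absolutely continuous with respect to its nominal law (Theorem 1).
2. If such attacks can start after any delay, they can be made $\varepsilon$-undetectable by all detectors over infinite time, with error $\exp(-n^\alpha)$ (Theorem 2). In systems with a recurring protected reset, any logically stealthy attack that learns the secret suffices for this conclusion (Corollary 1).
3. Both criteria are EXPTIME-complete (Theorem 3). Dropping sparsity gives undecidability, and so does dropping reversibility for absolutely continuous attacks (Theorem 4). No single $\alpha>0$ works for all systems (Proposition 5).

Several lines of work are close to ours. Optimal attacks on probabilistic DES are synthesized in [4], and likelihood-based detection is studied in [5]. Relative entropy rate is the stealth measure of [6] for linear systems. Square-root laws are known for covert hypothesis testing without dynamics [7] and for covert control of fully observed Markov decision processes [8]. In the latter model, a stationary attack either leaves the transition probabilities unchanged or is eventually detected [9]. Here the state is hidden, and one edit may leave the plant and the supervisor out of step forever. The attacker must undo this without seeing whether it has succeeded. We know of no earlier exact criterion for statistical stealth in this setting.

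We borrow several ideas. Testing distinguishability through equivalent distributions is due to Chen and Kiefer [10], and Lefaucheux [11] treated its controlled version without a stealth constraint. Hiding an action at a random time is familiar from covert communication [12]. Other borrowings are credited where they occur.

Section II gives the model and Section III states the problem. Section IV defines the core and proves necessity. Section V shows how to repair and hide an attack, and Section VI assembles the attacker. Section VII proves the lower bounds, and Section VIII concludes.

## II. Preliminary

### A. Stochastic Supervisory Control under Sensor Attacks

The plant is a finite automaton $G=(X,\Sigma,\delta,X_0)$ with a positive rational weight on each transition. It has observable events $\Sigma_o$, vulnerable events $\Sigma_v\subseteq\Sigma_o$, and a nonempty set $X_{sec}\subset X_0$ of secret initial states. The supervisor is a deterministic finite automaton $H=(Z,\Sigma,\xi,z_0)$. It enables the events defined at its current state, including all uncontrollable ones, and changes state only on observable events.

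In a *configuration* $c=(x,z)$, the next event is drawn from the feasible enabled events in proportion to their weights. A *step* runs the plant until an observable event $\sigma$ occurs. The attacker then delivers some $a\in\mathcal V(\sigma)$, where, as in [1],
$$\mathcal V(\sigma)=\Sigma_v\cup\{\lambda\}\ \text{ if }\sigma\in\Sigma_v,\qquad \mathcal V(\sigma)=\{\sigma\}\ \text{ otherwise}.$$
Here $\lambda$ is the empty string. The supervisor moves to $\xi(z,a)$, and stays at $z$ if $a=\lambda$ or this transition is undefined. The step is an *edit* if $a\ne\sigma$.

Let $C$ be the set of configurations reachable from $X_0\times\{z_0\}$ by such steps. We assume:

**A1 (Liveness).** From every $c\in C$, an observable event occurs with probability one.

Let $M_{\sigma,a}(c,c')$ be the probability that a step from $c$ produces $\sigma$ and, when $a$ is delivered, ends in $c'$. These rational matrices are computable in polynomial time. Let $p$ be their least positive entry.

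A *view* is a string $h=(\sigma_1,a_1)\cdots(\sigma_n,a_n)$. We write $M_h$ for the corresponding matrix product and $\mathsf{tam}(h)=a_1\cdots a_n$. A string $w\in\Sigma_o^*$ is identified with the view that has no edits. For $B\subseteq C$, let
$$Bh=\{c': M_h(c,c')>0\text{ for some }c\in B\}.$$

### B. Observation Laws and State Estimates

Without edits, the observation from $c$ has a law $P_c$ on $\Sigma_o^\omega$, with $P_c(w)=(M_w\mathbf 1)(c)$. For a distribution $\mu$, let $P_\mu=\sum_c\mu(c)P_c$. For a nonempty set $q$, let $P_q$ be the uniform mixture over $q$. We write $u\cdot R$ for the law of $uy$ when $y$ has law $R$. If $qu\neq\emptyset$ and $\nu$ is a distribution on $q$, then
$$P_q(uw)\le |C|\,P_{qu}(w),\qquad P_\nu\ \ge\ \min_{c\in q}\nu(c)\;p^{|u|}\;u\cdot P_{qu}. \tag{1}$$

Let $\|\cdot\|$ be the total variation norm, scaled so that probability laws are at distance at most one. Let $\|\cdot\|_d$ be its restriction to the first $d$ symbols. Fix $d\ge|C|$; its value is chosen in Section IV. There is a constant $K_0$ such that
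$$\|P_\mu-P_\nu\|\le K_0\|P_\mu-P_\nu\|_d\quad\text{for all }\mu,\nu. \tag{2}$$
Indeed, the spaces $\mathrm{span}\{M_w\mathbf 1:|w|\le k\}$ stop growing by $k=|C|$. Hence $\|\cdot\|_d$ is a norm on the finite-dimensional span of the $P_c$, where all norms are equivalent.

We write $D_n(R\|R')$ for the relative entropy of the first $n$ symbols. For laws on a finite set, the affinity $\mathrm{aff}(R,R')=\sum\sqrt{RR'}$ satisfies $1-\mathrm{aff}(R,R')\ge\frac12\|R-R'\|^2$.

**Definition 1 (Domination and Covering).** A nonempty set $q\subseteq C$ *dominates* $c$ if $P_c\le KP_q$ for some $K$. It *covers* $c$ if $P_\mu=P_\nu$ for some distribution $\mu$ on $C$ with $\mu(c)>0$ and some distribution $\nu$ on $q$.

There are finitely many pairs $(c,q)$, so we fix one $K\ge1$ valid for all dominations. Covering implies domination. Both relations pass from $(c,q)$ to $(c',q\sigma)$ whenever $M_{\sigma,\sigma}(c,c')>0$. For domination this follows from (1), and for covering by conditioning $\mu$ and $\nu$ on $\sigma$.

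**Lemma 1.** For every $\eta>0$ there is $\kappa>0$ with the following property. If $\nu$ is a distribution on $q$ and $\|P_\mu-P_\nu\|_d<\kappa$, then $\mu$ gives mass less than $\eta$ to the configurations not covered by $q$.

*Proof.* Fix $q$. The pairs $(\mu,\nu)$ with uncovered mass at least $\eta$ form a compact set. On it, $\|P_\mu-P_\nu\|_d$ is continuous, and it is nonzero by (2) and Definition 1. ∎

### C. Initial-State Privacy

We assume that the supervisor already defeats eavesdroppers and that its nominal operation is recurrent.

**A2 (Quantitative opacity).** There is a non-secret initial configuration $c^*$ such that $\{c^*\}$ dominates every initial configuration.

**A3 (Reversibility).** In the unattacked closed loop $G\times H$, the state $c^*$ is reachable from every state reachable from $c^*$.

Under A2, an eavesdropper's posterior probability of $c^*$ stays bounded away from zero. It holds, for example, when all initial states produce the same observation law. We call $P=P_{c^*}$ the *nominal law*. Any mixture of the initial laws with full support is within constant factors of $P$. Assumptions A1–A3 are in force unless stated otherwise.

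## III. Undetectable Attacks Against Initial-State Privacy

### A. Motivating Example

Our examples are *slot systems*. The plant has a secret copy and a non-secret copy, and the initial state selects one. In each slot it emits a uniformly random label from a set $\Gamma$, then the event $v$ with probability $1/2$, and then a uniformly random output from a set $O$. Only $v$ is vulnerable. Let $U$ be the law of this sequence.

The supervisor records whether the last event it received was $v$, and accordingly enables one of two unobservable controllable events. The plant executes the enabled one after emitting $v$. It can therefore react to an erasure before it produces the output. We say that the attacker *presses* $g$ when it erases $v$ in a slot labelled $g$.

**Example 1.** Take one label and $O=\{0,1\}$. In the secret copy, a press makes the output of that slot equal to $1$ with probability $2/3$. In the other copy it has no effect. The copies have the same possible views, so a logical analysis finds no attack. An attacker that always presses learns the copy, but the missing events expose it.

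Now let the attacker press in slot $n$ only if an independent coin of bias $\tau/n$ shows heads. We call this *dilution*. Since $\sum 1/n=\infty$, every intended press eventually takes place, and the attacker still learns the copy. The next lemma shows that no detector notices it when $\tau$ is small.

**Lemma 2.** Let a sequence of slots have law $Q$, with each label distributed as under $U$ and independent of the past. Suppose that, given the past and the label, the rest of slot $n$ is a mixture that gives weight at least $1-\tau/n$ to its law under $U$. Suppose also that it stays in the support of that law. Then $Q\ll U$ and $\|Q-U\|=O(\tau)$.

*Proof.* The rest of a slot is nominally uniform on $2|O|$ values. Its conditional relative entropy is at most its $\chi^2$ divergence, which is at most $2|O|\tau^2/n^2$. By the chain rule, the relative entropy of the whole sequence is $O(\tau^2)$. Finiteness gives $Q\ll U$, and Pinsker's inequality gives the bound. ∎

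In this example, the effect of an edit ends with its slot. In general it may persist, and dilution alone does not work.

### B. Attackers and Problem Formulation

An *attacker* $A$ maps the current view and the new event $\sigma$ to a distribution on $\mathcal V(\sigma)$. From $c$, the probability of producing the view $h$ and ending in $c'$ is
$$A(h)\,M_h(c,c'), \tag{3}$$
where $A(h)$ is the probability of the attacker's choices along $h$. We allow private random memory, since averaging over it gives the same form.

Let $V_c$ be the law of the infinite view. Let $Q_c$ be the law of the delivered sequence, padded with a fresh symbol if it is finite. Let $\mathrm{ed}_n$ count the edits in the first $n$ steps.

**Definition 2 (Sparsity and Stealth).** An attacker has one of the following properties if the stated condition holds for every initial configuration $c$:

- *sparse*: $\mathbb E_c[\mathrm{ed}_n]=o(n)$;
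- *logically stealthy*: $Q_c(w)>0$ implies $P(w)>0$ for all $w\in\Sigma_o^*$;
- *weakly stealthy*: $D_n(Q_c\|P)=o(n)$;
- *strongly stealthy*: $Q_c\ll P$;
- *$\varepsilon$-undetectable*: $Q_c\ll P$ and $\|Q_c-P_c\|\le\varepsilon$.

Each stealth notion implies the one before it. To see that strong stealth implies weak stealth, consider $\frac1n\log^+(Q_c(y_{1:n})/P(y_{1:n}))$. It is at most $\log(1/p)$ and tends to zero $Q_c$-almost surely, so dominated convergence applies.

An $\varepsilon$-undetectable attack raises the probability that a detector ever sounds an alarm by at most $\varepsilon$. This holds even if the detector knows the initial state and the attack strategy.

**Definition 3 (Learning).** An attacker *learns the secret* if $V_c\perp V_{c'}$ for every secret initial $c$ and non-secret initial $c'$. It learns *with exponent* $\alpha>0$ if some guess based on the first $n$ steps has error probability at most $\exp(-n^\alpha)$, from every initial state, for all large $n$.

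The second property implies the first. By the Borel–Cantelli lemma, it also makes the guesses eventually correct almost surely.

**Problem 1.** Decide whether a sparse attacker can learn the secret while being statistically stealthy, and if so, construct one.

## IV. The All Attack Structure and Its Core

We use a version of the All Attack Structure (AAS) of [1]. Its states are triples $s=(B_1,B_0,q)$. The sets $B_1$ and $B_0$ are the attacker's estimates given a secret and a non-secret start. The set $q$ is the nominal estimate computed from the delivered string.

The initial state $s_0$ consists of the secret initial configurations, the non-secret ones, and $\{c^*\}$. Writing $B(s)=B_1\cup B_0$, we define
$$sh=(B_1h,\;B_0h,\;q\,\mathsf{tam}(h))\qquad\text{whenever }B(s)h\ne\emptyset .$$
Let $\mathcal S$ be the set of reachable states. A *pair* is $(c,s)$ with $c\in B(s)$, and it is *dominated* if $q$ dominates $c$. We set $d=|\mathcal S||C|$, which bounds the number of pairs.

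Let $W\subseteq\mathcal S$ contain only states with $q\neq\emptyset$. A *$W$-path* from $s$ is a view all of whose prefixes lead from $s$ into $W$.

**Definition 4 (Quiet and Resting Pairs).** A pair $(c,s)$ is *quiet in $W$* if every $w$ with $P_c(w)>0$ is a $W$-path from $s$. It is *at rest* if, in addition, $q$ covers $c$.

Unedited steps preserve both properties. From a pair that is not quiet, the unedited run leaves $W$ within $d$ steps with probability at least $p^d$.

**Definition 5 (Core).** The set $W$ is *valid* if every $s=(B_1,B_0,q)\in W$ satisfies:

- **(C1)** Every event $\sigma$ possible from $B(s)$ has a delivery $a$ with $s(\sigma,a)\in W$.
- **(C2)** For every $c\in B(s)$, there are a $W$-path $h$ from $s$ and $c'\in\{c\}h$ such that $(c',sh)$ is at rest.
- **(C3)** There are no distributions $\mu_1$ on $B_1$ and $\mu_0$ on $B_0$ such that $\mu_1M_h\mathbf 1=\mu_0M_h\mathbf 1$ for all $W$-paths $h$ from $s$.

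For a fixed $s$, each condition is preserved when $W$ grows. Hence the union $W^*$ of all valid sets is valid. We call it the *core*.

Informally, the attacker can always continue, can always bring the system back to nominal behavior, and always has an informative experiment.

**Proposition 1.** The core is computable in exponential time.

*Proof.* Start from all states with $q\ne\emptyset$, and repeatedly delete states that violate a condition. Monotonicity shows that this ends at $W^*$.

For (C3), we compute the spaces $\mathrm{span}\{M_h\mathbf 1: h\text{ a }W\text{-path from }s\}$ as in [13]. Store $\mathbf 1$ at each state of $W$. Whenever $f$ is stored at $s(\sigma,a)$ and $M_{\sigma,a}f$ is independent of the vectors stored at $s$, store it at $s$. At most $d$ vectors are stored, each of the form $M_h\mathbf 1$ with $|h|\le d$. Condition (C3) then reduces to a linear program.

Covering is tested in the same way, by maximizing $\mu(c)$ subject to $P_\mu=P_\nu$. The remaining checks are graph searches. The total time is polynomial in the input size and in $|\mathcal S|\le8^{|C|}$. ∎

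**Proposition 2.** If a sparse, weakly stealthy attacker learns the secret, then every view that has positive probability under it is a $W^*$-path from $s_0$.

*Proof.* Let $s=(B_1,B_0,q)$ with $q\neq\emptyset$. Call an attacker a *witness* for $s$ if:

- from each $c\in B(s)$, it is sparse and $D_n(Q_c\|P_q)=o(n)$; and
- $V_c\perp V_{c'}$ for all $c\in B_1$ and $c'\in B_0$.

Let $W$ be the set of states that have a witness. We show that witnesses stay in $W$ and that $W$ is valid.

*Witnesses stay in $W$.* Let $A$ be a witness for $s$. Let $h$ have positive probability from some configuration of $B(s)$, and put $u=\mathsf{tam}(h)$. Finite relative entropy gives $qu\ne\emptyset$.

Let $V'$ and $Q'$ be the laws of the continuation of $A$ after $h$. For $c'\in B_ih$, choose $c\in B_i$ with $\gamma=A(h)M_h(c,c')>0$. Then
$$V_c\ge\gamma\,h\cdot V'_{c'},\qquad Q_c\ge\gamma\,u\cdot Q'_{c'}.$$
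So the continuation inherits sparsity and singularity. By (1),
$$\frac{Q'_{c'}(w)}{P_{qu}(w)}\le\frac{|C|}{\gamma}\,\frac{Q_c(uw)}{P_q(uw)} .$$
The negative part of $\log(Q_c/P_q)$ has $Q_c$-expectation at most one. Therefore
$$D_n(Q'_{c'}\|P_{qu})\le\log\frac{|C|}{\gamma}+\frac{D_{n+|u|}(Q_c\|P_q)+1}{\gamma}=o(n).$$
Thus $sh\in W$. This also proves (C1).

*Condition (C3).* If $\mu_1,\mu_0$ violated it, then (3) would give them the same view law, because only $W$-paths occur. This contradicts singularity.

*Condition (C2).* Run the witness from $c\in B(s)$. The delivered sequence $y$ is almost surely infinite, since $D_n$ is finite. Let $(c_j,s_j)$ be the pair just after the $j$-th symbol is delivered. Let $e_j$ be the probability of an edit in the next $d$ steps.

Each edit lies in at most $d$ of these windows. If $\mathrm{ed}_{2n+d}\le n$, the first $n$ windows lie within the first $2n+d$ steps. Otherwise their number is less than $\mathrm{ed}_{2n+d}$. Hence
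$$\sum_{j<n}e_j\le d\,\mathbb E[\mathrm{ed}_{2n+d}]=o(n).$$
Writing $D_j=D_j(Q_c\|P_q)$, we also have $\sum_{j<n}(D_{j+d}-D_j)\le dD_{n+d}=o(n)$. So along some sequence of indices $j$, both $e_j$ and $D_{j+d}-D_j$ tend to zero.

Given $y_{1:j}=w$, let $\mu_w$ be the law of $c_j$. Write $P_q(\cdot\mid w)=P_{\nu_w}$, with $\nu_w$ supported on $qw$. Couple the run after $(c_j,s_j)$ with an unedited run until the first edit. Together with the chain rule and Pinsker's inequality, this gives
$$\mathbb E\|P_{\mu_w}-P_{\nu_w}\|_d\le e_j+\sqrt{(D_{j+d}-D_j)/2}\ \longrightarrow\ 0 .$$
By Lemma 1, the probability that $qw$ covers $c_j$ tends to one.

If $(c_j,s_j)$ is not quiet, the witness must edit within $d$ steps with probability at least $p^d$, since it stays in $W$. So the probability of not being quiet is at most $p^{-d}e_j$. Thus a resting pair is reached with positive probability, and necessarily along a $W$-path. ∎

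## V. Repairing and Hiding an Attack

Let $W$ satisfy (C1). Call a delivery *safe* if it keeps the AAS state in $W$. A *lazy step* forwards the event when that is safe, and otherwise makes a fixed safe delivery. A *random step* chooses uniformly among the safe deliveries. From a quiet pair, lazy steps never edit. Except in Lemma 4, we take $W=W^*$.

### A. Probing and Recovery

A *probe* consists of $d$ random steps.

**Lemma 3.** There is $\rho_1\in(0,1)$ such that, for every $(B_1,B_0,q)\in W^*$ and all distributions $\mu_i$ on $B_i$, the two laws of the view of a probe have affinity at most $\rho_1$.

*Proof.* By (C3) and the proof of Proposition 1, some $W^*$-path $h$ with $|h|\le d$ has $\mu_1M_h\mathbf 1\ne\mu_0M_h\mathbf 1$. A probe gives $A(h)>0$, so the laws differ. Compactness makes the bound uniform. ∎

After a probe, the attacker must return to rest although it does not know the configuration. It uses the following test, with parameters $\beta$ and $L$. From the state $(B_1,B_0,q)$, take $L$ lazy steps. The test *passes* if no edit was made and the observed string $w$ satisfies
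$$\sum_{c\in C}P_c(w)\le\Lambda P_q(w),\qquad \Lambda=K|C|/\beta .$$

**Lemma 4.** Let $W$ satisfy (C1) and let $\beta>0$. For all large $L$:

1. From a quiet dominated pair, the test passes with probability at least $1-\beta$.
2. From any pair $(c,s)$ with $s\in W$, the probability of passing and not ending at rest is at most $\beta$.

*Proof.* The strings that violate the inequality have $P_q$-probability at most $|C|/\Lambda$. Domination gives part 1.

For part 2, a run without edits that ends in a non-quiet pair was non-quiet throughout and stayed in $W$. This has probability at most $(1-p^d)^{\lfloor L/d\rfloor}$.

It remains to bound the probability of passing and ending uncovered. Let
$$\phi_n=\sum_{|w|=n}\sqrt{P_c(w)P_q(w)} .$$
This sequence is nonincreasing, so $\phi_L-\phi_{L+d}\to0$. Write $P_c(\cdot\mid w)=P_{\mu_w}$ and $P_q(\cdot\mid w)=P_{\nu_w}$, where $\mu_w$ and $\nu_w$ are the posterior laws of the configuration. Take $\kappa$ from Lemma 1 for $\eta=\beta/2$.

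Let $E$ be the set of passing strings with $\|P_{\mu_w}-P_{\nu_w}\|_d\ge\kappa$. Passing implies $P_c(w)\le\Lambda P_q(w)$, so
$$\phi_L-\phi_{L+d}\ \ge\ \frac{\kappa^2}{2}\sum_{w\in E}\sqrt{P_c(w)P_q(w)}\ \ge\ \frac{\kappa^2}{2\sqrt\Lambda}\,P_c(E).$$
Thus $P_c(E)\to0$. After any other passing string, the conditional probability of being uncovered is less than $\beta/2$. There are finitely many pairs, so one $L$ serves for all. ∎

**Proposition 3 (Recovery).** There are $L$ and $\rho\in(0,1)$ such that, for every $m$, some safe strategy of length $mL$ ends at rest with probability at least $1-\rho^m$, from every pair with state in $W^*$.

*Proof.* A *kick* chooses $t\in\{0,\dots,d\}$ uniformly, takes $t$ random steps, and then takes $L-t$ lazy steps. By (C2), it ends at rest with probability at least some $\pi\in(0,1)$ that does not depend on $L\ge d$. Choose $L\ge d$ by Lemma 4 with $\beta=\pi/20$.

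The strategy keeps a counter $k$, initially zero, as in computation with noisy tests [14]. If $k=0$, it kicks and sets $k=1$. If $k\ge1$, it runs the test, adding one on a pass and subtracting one on a failure. Define
$$\Phi=\begin{cases}1&k=0,\\ 2^{-k}&k\ge1,\text{ at rest},\\ (1+\pi/4)\,2^{k-1}&k\ge1,\text{ not at rest}.\end{cases}$$
Let $\Phi'$ be its value after the next block of $L$ steps. There are four cases.

- If $k=0$, then $\mathbb E\Phi'\le\pi/2+(1-\pi)(1+\pi/4)\le1-\pi/4$.
- If $k\ge1$ and the pair is at rest, it stays at rest, and $\mathbb E\Phi'\le(\frac12+2\beta)\Phi$.
- If $k\ge2$ and the pair is not at rest, then $\Phi$ doubles with probability at most $\beta$, and otherwise $\Phi'\le\Phi/2$. The same bound follows.
- If $k=1$ and the pair is not at rest, then $\mathbb E\Phi'\le1+\frac52\beta=1+\pi/8$, while $\Phi=1+\pi/4$.

So $\mathbb E\Phi'\le\rho\Phi$ for a constant $\rho<1$, and $\mathbb E\Phi\le\rho^m$ after $m$ blocks. Finally, $\Phi\ge1$ whenever the pair is not at rest. ∎

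For $\eta\in(0,\frac12]$, an *$\eta$-burst* is a probe followed by a recovery with $\rho^m\le\eta$. It has a fixed length $\ell=O(\log(1/\eta))$.

### B. Hiding a Burst

Covering explains an attacked run by configurations of the nominal estimate. This helps only if those configurations have appreciable posterior probability. Reversibility guarantees that they do. The growing-set argument below resembles the construction of cuts in [15].

**Lemma 5.** There is a constant $b$ with the following property. Let $q=\{c^*\}u\ne\emptyset$. Start an unedited run uniformly on $q$, and let $\nu_w$ be the posterior law of the configuration after $w$. Then for all $n$ and all $\eta\in(0,\frac12]$,
$$P_q\Big\{w\in\Sigma_o^n:\ \min_{c\in qw}\nu_w(c)<\eta^b\Big\}\le\eta .$$

*Proof.* We first show that for every $q'=\{c^*\}u'$ and $c\in q'$, some string $e$ satisfies $\{c\}e=q'e\ne\emptyset$. This is trivial if $u'=\lambda$. Otherwise A3 gives a run from $c$ back to $c^*$. Its observation followed by $u'$ is a string $g$ with $\{c\}g\supseteq q'\ni c$. The sets $\{c\}g^k$ therefore increase with $k$. For $k=|C|$,
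$$q'g^k\subseteq\{c\}g^{k+1}=\{c\}g^k\subseteq q'g^k .$$
So $e=g^k$ works. Let $L_0\ge1$ bound the lengths of these strings over the finitely many $(c,q')$.

Let $c_i$ and $q_i$ be the configuration and the estimate after $i$ steps. Choose $k=O(\log(1/\eta))$ with $(1-p^{L_0})^{\lfloor k/L_0\rfloor}\le\eta/2$. If $n\le k$, every positive posterior is at least $p^k/|C|$.

Otherwise put $t=n-k$ and $r_i=\{c_t\}y_{t+1:i}$, so that $c_i\in r_i\subseteq q_i$. At any time $i\geq t$, the string $e$ for $(c_i,q_i)$ comes next with conditional probability at least $p^{L_0}$. After that the two sets agree forever. Hence $r_n=q_n$ with probability at least $1-\eta/2$.

Also, the posterior probability of the true configuration $c_t$ at time $t$ is below $\eta/(2|C|)$ with probability at most $\eta/2$. Outside these two exceptional events, every member of $q_n$ is reachable from $c_t$ along $y_{t+1:n}$. Its posterior is then at least $\eta p^k/(2|C|)$. In both cases the bound is at least $\eta^b$ for a suitable constant $b$. ∎

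An *$\eta$-round* has two integer parameters, $N$ and $\Delta\ge\ell$, and lasts $N\Delta$ steps. The attacker privately chooses $i$ uniformly from $I=\{0,\Delta,\dots,(N-1)\Delta\}$. It starts an $\eta$-burst after $i$ steps and is lazy at all other times.

**Proposition 4 (Hiding).** There is a constant $b'$ such that, for every $\eta\in(0,\frac12]$, one can choose $N\ge\eta^{-2}$ and $\Delta$ with $N\Delta\le\eta^{-b'}$ and the following property. From any quiet dominated pair $(c,s)$, one $\eta$-round followed by no further edits delivers a law within $(K+2)\eta$ of $P_c$.

*Proof.* Let $q$ be the nominal estimate of $s$, and let $R_i$ be the delivered law for the start time $i$. The first $i$ steps are unedited and produce a string $w$.

Call the outcome *bad* if $w$ is exceptional in Lemma 5 or the burst does not end at rest. This has probability at most $(K+1)\eta$. On a bad outcome, discard everything after $w$ and draw a new continuation from $P_c(\cdot\mid w)$. The resulting law $\tilde R_i$ is within $(K+1)\eta$ of $R_i$, and it agrees with $P_c$ on the first $i$ symbols.

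*The densities are bounded.* On a good outcome, the burst delivers a string $u$ with $|u|\le\ell$ and ends in a configuration $c'$ covered by $qwu$. By (1), the continuation after $w$ then has law
$$u\cdot P_{c'}\le K\,u\cdot P_{qwu}\le K\eta^{-b}p^{-\ell}\,P_q(\cdot\mid w).$$
Since $P_c\le KP_q$, we obtain $\tilde R_i\le JP_q$, where
$$J=K+K^2\eta^{-b}p^{-\ell}$$
is polynomial in $1/\eta$.

From now on, expectations are under $P_q$, and $\mathcal F_n$ is generated by the first $n$ symbols. Let $f_i$ and $f$ be the densities of $\tilde R_i$ and $P_c$, and put $g_i=f_i-f$. Then
$$|g_i|\le J,\qquad \mathbb E[g_i\mid\mathcal F_i]=0. \tag{4}$$

*The densities are nearly determined by a finite prefix.* Let $R$ be $\tilde R_i$ or $P_c$. Let $\psi$ be its density and $\psi_n=\mathbb E[\psi\mid\mathcal F_n]$. For $|w'|=n\ge i+\ell$, both $R(\cdot\mid w')$ and $P_q(\cdot\mid w')$ have the form $P_\mu$. Hence (2) gives
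$$\mathbb E|\psi-\psi_n|=2\sum_{|w'|=n}R(w')\,\big\|R(\cdot\mid w')-P_q(\cdot\mid w')\big\|\le K_0\,\mathbb E|\psi_{n+d}-\psi_n| .$$
Martingale increments are orthogonal, and $\mathbb E\psi^2\le J$. So for any $m$, some $n=i+\ell+kd$ with $0\le k<m$ satisfies $\mathbb E(\psi_{n+d}-\psi_n)^2\le J/m$.

Set $\Delta=\ell+md$. Then $g_i$ is within $2K_0\sqrt{J/m}$ in $L^1$ of an $\mathcal F_{i+\Delta}$-measurable function.

*Averaging.* For $i<j$ in $I$, that function is orthogonal to $g_j$ by (4). Thus $|\mathbb E\,g_ig_j|\le2K_0J\sqrt{J/m}$, and
$$\mathbb E\Big(\frac1N\sum_{i\in I}g_i\Big)^2\le\frac{J^2}{N}+\frac{2K_0J^{3/2}}{\sqrt m}.$$
This is at most $\eta^2$ for $N=\lceil2J^2/\eta^2\rceil$ and $m=\lceil16K_0^2J^3/\eta^4\rceil$, both polynomial in $1/\eta$. Therefore $\frac1N\sum_i\tilde R_i$ is within $\eta$ of $P_c$. Adding the cost $(K+1)\eta$ of the bad outcomes completes the proof. ∎

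## VI. Synthesis of Attack Strategies

Given $T\ge0$ and $\eta_0\in(0,\frac12]$, the *core attacker* takes $T$ lazy steps. It then plays an $\eta_k$-round for $k=1,2,\dots$, where $\eta_k=\eta_0/k^2$.

Let $\mu_1$ and $\mu_0$ be uniform on the secret and the non-secret initial configurations. After the view $h$, the attacker guesses "secret" if and only if $\mu_1M_h\mathbf 1>\mu_0M_h\mathbf 1$.

**Theorem 1.** Under A1–A3, the following are equivalent:

1. Some sparse, weakly stealthy attacker learns the secret.
2. $s_0\in W^*$.
3. Some sparse, strongly stealthy attacker learns the secret with a positive exponent.

*Proof.* Proposition 2 gives 1 ⇒ 2, and 3 ⇒ 1 was noted in Section III. Assume 2 and consider a core attacker.

*Strong stealth.* Fix an initial configuration $c$. Let $Q^k$ be the delivered law if the attacker stops editing after round $k$. That round ends at rest with probability at least $1-\eta_k$. Conditioning on the history up to its end and applying Proposition 4 gives
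$$\|Q^{k+1}-Q^k\|\le\eta_k+(K+2)\eta_{k+1}\qquad(k\ge1). \tag{5}$$
So $Q^k$ converges in total variation.

For $k\ge2$, round $k$ has no edit outside its burst, except with probability at most $\eta_{k-1}+\eta_k$. The number of symbols delivered by its end therefore tends to infinity in probability. Hence $Q^k(w)\to Q_c(w)$ for every $w$, and the limit is $Q_c$.

Suppose round $k$ ends at rest in $c'$, with $u$ delivered so far. By (1), the conditional law under $Q^k$ is
$$u\cdot P_{c'}\le Kp^{-|u|}P .$$
Thus $Q^k(E)\le\eta_k$ for every $P$-null set $E$. It follows that $Q_c\ll P$.

*Sparsity.* The probability of an edit at a step outside a burst tends to zero, as just noted. The first $k$ bursts take $O(k\log k)$ steps in total, while round $k-1$ alone takes at least $(k-1)^4$ steps. So $\mathbb E[\mathrm{ed}_n]=o(n)$.

*Learning.* Condition on all burst times, which are independent of the initial state. Let $V_1$ and $V_0$ be the laws of the first $n$ steps of the view, from $\mu_1$ and $\mu_0$. By (3), the two error probabilities of the guess sum to
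$$\sum_h\min(V_1(h),V_0(h))\le\mathrm{aff}(V_1,V_0).$$
No step increases the affinity. By Lemma 3, applied after each possible view, each probe multiplies it by at most $\rho_1$. After $k$ rounds, the error from any initial state is therefore at most $|X_0|\rho_1^k$. These rounds end by step $T+k(k^2/\eta_0)^{b'}$. So the attacker learns with exponent $\alpha=1/(2b'+2)$. ∎

The next theorem is our main result. For sparse attacks that can be postponed, zero relative entropy rate already yields attacks that defeat every detector for all time.

**Theorem 2.** Under A1–A3, the following are equivalent:

1. For every $T$, some sparse, weakly stealthy attacker learns the secret without editing in the first $T$ steps.
2. Every AAS state reachable from $s_0$ without edits lies in $W^*$.
3. There is $\alpha>0$ such that, for every $T$ and every $\varepsilon>0$, some sparse, $\varepsilon$-undetectable attacker learns the secret with exponent $\alpha$ without editing in the first $T$ steps.

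*Proof.* Again 1 ⇒ 2 follows from Proposition 2, and 3 ⇒ 1 is immediate.

Assume 2. The initial pairs are quiet, and they are dominated by A2. So the $T$ lazy steps make no edit and end in a quiet dominated pair. Proposition 4 gives $\|Q^1-P_c\|\le(K+2)\eta_1$. Together with (5),
$$\|Q_c-P_c\|\le(K+3)\sum_{k\ge1}\eta_k\le2(K+3)\eta_0 .$$
Choose $\eta_0$ so that this is at most $\varepsilon$. The other properties were proved in Theorem 1, with an exponent independent of $T$ and $\eta_0$. ∎

Many plants work in cycles. Call the system *cyclic* if it has an event $r\in\Sigma_o\setminus\Sigma_v$ with two properties. Under every attacker, $r$ almost surely occurs infinitely often. Each occurrence returns the plant and the supervisor to the initial configuration of the run. For these systems the given attack need not be sparse, and logical stealth is enough.

**Corollary 1.** Consider a cyclic system satisfying A1–A3. If some logically stealthy attacker learns the secret, then the statements of Theorem 2 hold.

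*Proof.* Let $W$ be the set of states with $q\ne\emptyset$ from which some attacker separates $B_1$ from $B_0$ and is logically stealthy with respect to $P_q$. As in Proposition 2, these attackers stay in $W$, and (C1) and (C3) hold.

Let $s'$ be $s_0$, or a state of $W$ entered by $r$. Its sets $B_i$ are contained in those of $s_0$, and its nominal estimate is $\{c^*\}$. So its pairs are dominated. Every state reached from $s'$ without edits lies in $W$, because the attacker can wait for the next $r$ and then start the given attack. So the pairs of $s'$ are also quiet. By Lemma 4 with $\beta<1/2$, they reach rest with positive probability.

From any pair with state in $W$, such a state $s'$ is reached along a $W$-path, since $r$ recurs. Thus (C2) holds and $W\subseteq W^*$. Taking $s'=s_0$ gives statement 2 of Theorem 2. ∎

## VII. Complexity and Limits

We use two published results.

- It is EXPTIME-hard to decide whether a partially observable Markov decision process (POMDP) has an observation-based randomized strategy that reaches a target almost surely [16].
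- For a probabilistic finite automaton (PFA) with rational probabilities and acceptance function $\mathrm{acc}$, it is undecidable whether $\mathrm{acc}(w)>1/2$ for some $w$. It is also undecidable whether $\sup_w\mathrm{acc}(w)=1$ [17].

All systems below have one vulnerable event, a two-state supervisor, and two initial states with identical nominal laws.

**Theorem 3.** For systems satisfying A1–A3, deciding the statements of Theorem 1 is EXPTIME-complete, and so is deciding those of Theorem 2.

*Proof.* Membership follows from Proposition 1.

Given a POMDP, build a slot system whose labels are its actions. The outputs are its observations and two new letters $o_0,o_1$. Each copy stores a POMDP state, which changes only on a press. Pressing $g$ plays the action $g$ and outputs the resulting observation. If the target is reached, copy $i$ outputs $o_i$ instead and ignores later presses. Assumptions A1–A3 hold.

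The copies behave identically until the target is reached. So an attacker that learns the secret reaches it almost surely. Simulating the rest of its view with coins gives an almost-sure strategy for the POMDP.

Conversely, an attacker can play an almost-sure strategy by diluted presses, after any delay. It is sparse and learns the secret, and it is strongly stealthy by Lemma 2. ∎

The first reduction below adapts the distribution-matching idea of [18]. The second uses summable risks, as in [19].

**Theorem 4.**

1. Under A1–A3, it is undecidable whether some weakly stealthy attacker, not necessarily sparse, learns the secret. The same holds for strong stealth and for $\varepsilon$-undetectability with any fixed $\varepsilon>0$.
2. Under A1 and A2 alone, it is undecidable whether some sparse, strongly stealthy attacker learns the secret.

*Proof of 1.* Take a PFA over $\Gamma$. Use slots with a single possible output. Each label is now a word, made of independent uniform letters of $\Gamma\cup\{\#\}$ up to the first $\#$. Lemma 2 applies unchanged.

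The non-secret copy ignores presses. The secret copy answers the first press with a second $v$. In every later slot, it runs the PFA on the label $w$ and emits $v$ exactly when the PFA rejects. Assumptions A1–A3 hold.

Suppose $\mathrm{acc}(w)\le1/2$ for all $w$. The attacker makes one diluted press and learns the copy from the presence of the second $v$, which it also erases. In the secret copy it thereafter erases $v$ with probability
$$\frac{1/2-\mathrm{acc}(w)}{1-\mathrm{acc}(w)} .$$
All later slots then have exactly the nominal law. By Lemma 2, the attack is $\varepsilon$-undetectable for small $\tau$.

Suppose instead that $\mathrm{acc}(w)>\theta>1/2$ for some $w$. An attacker that learns the secret must press almost surely. Let $E_n$ be the event that the first $n$ delivered symbols contain at least $\gamma n$ complete slots labelled $w$, and that more than a fraction $\theta$ of them lack $v$.

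For small $\gamma>0$, the law of large numbers gives $Q_c(E_n)\to1$ in the secret copy. Hoeffding's inequality gives $P(E_n)=e^{-\Omega(n)}$. Hence
$$D_n(Q_c\|P)\ge Q_c(E_n)\log\frac1{P(E_n)}-\log2=\Omega(n),$$
and the attacker is not even weakly stealthy.

*Proof of 2.* Use labels $\Gamma\cup\{\#\}$ and $O=\{0,1\}$. Add a start-up phase that ends after each slot with probability $1/2$. During it, presses are ignored and outputs are uniform on $\{0,1,\bot\}$. Under $P$, the letter $\bot$ occurs finitely often. Also, $u\cdot U\ll P$ for every finite sequence $u$ of slots.

After start-up, pressing $g\in\Gamma$ feeds $g$ to a hidden PFA and leaves the output uniform. Pressing $\#$ outputs $\bot$ if the PFA is in a rejecting state, and otherwise outputs a bit as in Example 1. It then resets the PFA.

Suppose $\sup\mathrm{acc}<1$. After start-up, each press of $\#$ yields $\bot$ with conditional probability bounded below. By the conditional Borel–Cantelli lemma, a strongly stealthy attacker presses $\#$ only finitely often. For some $k$, the event of at most $k$ such presses has positive probability in the non-secret copy. On that event, the secret view law is at least $(2/3)^k$ times the non-secret one. So the attacker does not learn the secret.

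Suppose $\sup\mathrm{acc}=1$. Choose $w_k$ with $\mathrm{acc}(w_k)\ge1-2^{-k}$, and press $w_1\#w_2\#\cdots$ with dilution. This attacker is sparse. Almost surely $\bot$ occurs finitely often, and the bits reveal the copy.

Replace each $\bot$ in the delivered sequence by an independent fair bit. By Lemma 2, the new sequence has a law absolutely continuous with respect to $U$. The delivered sequence is one of countably many finite slot sequences $u$ followed by a tail of the new one. Since $u\cdot U\ll P$, the attacker is strongly stealthy. ∎

Finally, square-root laws such as those of [7], [8] do not extend to this setting.

**Proposition 5.** For every $\alpha>0$, some system satisfies A1–A3 and the statements of Theorem 2, yet no $\frac12$-undetectable attacker learns its secret with exponent $\alpha$.

*Proof.* Modify Example 1 so that after a press both copies are *stuck* for a random number of slots. This number is at least $j$ with probability $\theta^{j-1}$, where $\theta\in(0,1)$. While stuck, the plant outputs $1$ and ignores presses. We count only presses that are not ignored.

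The set of all AAS states is valid. Every delivered string is nominally possible, which gives (C1). Waiting until the plant is no longer stuck gives (C2). A press after a long wait outputs $1$ with probability close to $2/3$ in one copy and $1/2$ in the other, which gives (C3).

Let $j=\lceil2\log_2n\rceil$, $\gamma=2\log_2(1/\theta)$ and $k=\lceil n^{2\gamma}\rceil$. Under $P$, a run of $j$ outputs equal to $1$ starts within the first $n+1$ slots with probability $O(1/n)$. Each press independently causes a stuck phase of length at least $j$ with probability at least $n^{-\gamma}$. The probability that none of the first $k$ does so tends to zero.

So in the non-secret copy, a $\frac12$-undetectable attacker makes fewer than $k$ presses in $n$ steps with probability at least $\frac12-o(1)$. Each such run has a counterpart in the secret copy with the same view and at least $(2/3)^k$ times its probability. The two errors of any guess therefore sum to at least $(\frac12-o(1))(2/3)^k$. Choose $\theta$ so close to one that $2\gamma<\alpha$. ∎

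## VIII. Conclusion

For live systems whose nominal closed loop is reversible and quantitatively opaque, the core of the AAS determines exactly when a sparse sensor attacker can learn the initial secret with weak or strong stealth. When such an attack can be postponed arbitrarily, no detector of the received events offers protection. The defender must then change the control logic or protect more sensors.

We have not characterized $\varepsilon$-undetectability for attacks that must begin by a fixed time. Event insertions and supervisors with private randomness also remain to be treated.
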